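# Mixing Short and Long Memories in Games with Unstable Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Rock-Scissors-Paper game with an unstable equilibrium, the time average of classical fictitious play fails to converge. If players forget slowly, it approaches the TASP (time average of the Shapley polygon), which typically differs from Nash equilibrium. We ask what happens when one large population contains players of both kinds. Every such game has an explicit interval of population shares for which, under exact best responses and any rate of forgetting, the time average converges to the Nash equilibrium itself, while play cycles forever. We then consider logit choice, in the limit of low noise and slow forgetting. If every win pays $b$ and every loss costs $a>b$, average play is Nash for every share of forgetful players strictly between $(a-b)/(3a)$ and one, and the lower bound is sharp. For each such share the result extends to all nearby games. For suitable shares it also holds in games of any size that are close enough to a zero sum game with a unique, fully mixed equilibrium.

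*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Learning, Fictitious Play, Heterogeneous Memory, Shapley Polygon, TASP.

## 1 Introduction

Experimenters usually judge a mixed equilibrium by comparing it with average play. Benaïm, Hofbauer and Hopkins (2009), hereafter BHH, showed how this can mislead when the equilibrium is unstable under learning. If players weight all past observations equally, the time average of play follows a cycle of the kind found by Shapley (1964). If they discount the past a little, it settles near a point that BHH call the TASP. This point may be close to equilibrium, but it is in general a different point, with different comparative statics.

Both predictions assume that everyone forgets at the same rate. Yet estimated rates vary widely across subjects (Cheung and Friedman (1997)). What is the time average when the two kinds of player in BHH belong to the same population? One might expect something between a diverging average and the TASP. We find that it can be exactly the Nash equilibrium, which neither kind of player reaches alone.

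We have three results, all for the deterministic large population model. First, every unstable Rock-Scissors-Paper (RSP) game has an explicit open interval of shares of forgetful players for which, under exact best responses, the time average converges to equilibrium at rate $1/t$. This holds from all initial beliefs and for every rate of forgetting, although play itself keeps cycling.

Second, we take logit choice and let noise and forgetting vanish, as BHH do. In an RSP game with a common gain $b$ and a common loss $a>b$, average play approaches equilibrium whenever the forgetful share lies strictly between $(a-b)/(3a)$ and one. Below this threshold it need not. For each share in the interval, convergence extends to a neighbourhood of the game. So an arbitrarily small minority of classical players closes a sufficiently small gap between the TASP and equilibrium.

Third, in the same limit we give a sufficient condition for games of any size, with one or two populations. It covers a neighbourhood of each zero sum game with a unique, fully mixed equilibrium, if the forgetful share is positive and below the smallest equilibrium probability.

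The second result rests on a new property of the TASP. When forgetful players are numerous they cycle among themselves, and the classical players affect them only by shifting their payoffs. We show that the TASP then moves so as to penalise the strategy that the classical players have chosen. This turns the instability of the equilibrium into negative feedback.

The closest earlier work is Leslie and Collins (2003). They give different player roles different learning speeds and obtain convergence in Shapley's game. Their method needs the faster learners to settle at a rest point. Here both speeds occur in one population, and the faster learners may cycle or have several rest points. Burridge (2015) and Burridge, Gao and Mao (2015) show, in zero sum RSP and in a two-action game, that short memories can exploit oscillations created by long ones. In our first result the forgetful players behave like the "clever" agents of Sáez-Martí and Weibull (1999), who best reply to a best reply. Anticipation can stabilise equilibria locally (Shamma and Arslan (2005), Toonsi and Shamma (2023)), but our players anticipate nothing. Biggar and Papadimitriou (2026) give recent results on the stability of Shapley cycles under the standard dynamics. As far as we know, the time average of a population that mixes classical and weighted beliefs has not been studied.

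## 2 An Overview: The TASP versus Nash Equilibrium in a Mixed Population

Consider the general RSP game and the example $B$ of BHH,

$$RSP=\begin{pmatrix}0&-a_2&b_3\\ b_1&0&-a_3\\ -a_1&b_2&0\end{pmatrix},\qquad B=\begin{pmatrix}0&-3&1\\ 1&0&-2\\ -3&1&0\end{pmatrix}.\tag{1}$$

All $a_i$ and $b_i$ are positive and indices are taken modulo 3, so that $i+1$ beats $i$. There is a unique Nash equilibrium $x^*$, and it is fully mixed. It is unstable under the best response dynamics when $a_1a_2a_3>b_1b_2b_3$ (Gaunersdorfer and Hofbauer (1995)). We call the game *cyclic* if $a_i=a$ and $b_i=b$ for all $i$. In game $B$ the equilibrium is $(9,10,13)/32\approx(0.28,0.31,0.41)$ and the TASP is about $(0.29,0.34,0.37)$.

A classical player in effect keeps a cumulative score for each strategy and plays the leader. While everyone plays $i$, its lead over $i+1$ falls by $b_i$ each period, and its lead over $i-1$ grows by $a_i$. The second lead has to be worked off during the next run. Each lap therefore multiplies the length of a run by about $a_1a_2a_3/(b_1b_2b_3)$, which is 18 in game $B$.

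Now let a modest share $\alpha$ of the players be forgetful. During a long run of $i$ they soon move to $i+1$. The two rates become

$$\tilde a_i=(1-\alpha)a_i-\alpha(a_{i+1}+b_{i+1}),\qquad \tilde b_i=(1-\alpha)b_i+\alpha a_{i+1}.\tag{2}$$

In game $B$ with $\alpha=1/4$, the factor per lap falls from 18 to $1/3$. Long runs now shrink, so the differences between scores stay bounded. The three strategies must then earn the same average payoff in the long run, and this forces average play to $x^*$.

This argument fails when most players are forgetful, because they then react mainly to each other. That case needs the TASP, and we return to it in Section 4.

## 3 The Model

A large population is repeatedly matched to play a symmetric game with payoff matrix $A$. Let $\Delta$ be the simplex of mixed strategies, $\partial\Delta$ its boundary and $e_i$ its vertices. Write $BR(x)$ for the set of mixed best replies to $x$. Aggregate play $X_t\in\Delta$ is announced after each period $t=1,2,\dots$

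A share $\alpha\in(0,1)$ of the players are *forgetful*, with beliefs $x_t$. The rest are *classical*, with beliefs $z_t$. These evolve as

$$x_{t+1}=\delta x_t+(1-\delta)X_t,\qquad z_{t+1}=\frac{Kz_1+X_1+\dots+X_t}{K+t},\tag{3}$$

where $\delta\in[0,1)$ is the forgetting factor. An initial condition consists of priors $x_1,z_1\in\Delta$ and a weight $K>0$. Since $z_t$ differs from the time average of play by $O(1/t)$, we state our results for $z_t$.

If the forgetful players use $f_t$ and the classical players use $y_t$, then

$$X_t=\alpha f_t+(1-\alpha)y_t.$$

We consider two choice rules.

1. *Best response model.* Here $f_t\in BR(x_t)$, and $y_t$ is a pure best reply to $z_t$. Ties may be broken in any way.
2. *Logit model.* Here $f_t=p(x_t)$ and $y_t=p(z_t)$, where $p_i(x)$ is proportional to $\exp\beta(Ax)_i$.

The homogeneous populations compared by BHH are the excluded cases $\alpha=0$ and $\alpha=1$.

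## 4 How the TASP Responds to the Classical Players

In the logit model $y_t$ eventually moves very slowly. If we freeze it at $y$, let $\beta\to\infty$ and $\delta\to1$, and rescale time, the forgetful beliefs follow the *frozen system*

$$\dot x\in\alpha BR(x)+(1-\alpha)y-x.\tag{4}$$

**Definition 1** *The set $F(y)$ is the closed convex hull of all limit points, as $T\to\infty$, of $\frac1T\int_0^Tx(s)\,ds$, taken over all solutions of (4) in $\Delta$.*

This set takes account of unstable rest points as well as attractors. It will therefore give results for all initial conditions.

For an RSP game write

$$\pi_j(x)=(Ax)_j,\qquad D_j=\pi_{j+1}-\pi_j,\qquad P_j=\alpha e_j+(1-\alpha)y.$$

When $j$ is the unique best reply, solutions of (4) head straight for $P_j$. In the variable $(x-(1-\alpha)y)/\alpha$, the frozen system is the best response dynamics for a matrix of the form (1), with entries

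$$\hat b_j=D_j(P_j)/\alpha,\qquad \hat a_{j+1}=D_j(P_{j+1})/\alpha=\hat b_j+a_{j+1}-b_j.\tag{5}$$

These need not be positive. Suppose that $a_{j+1}>b_j$ and $\hat b_j>0$ for all $j$. Then (5) is an unstable RSP game and has a TASP $\tilde x(y)$. The corresponding average of aggregate play is

$$\tilde X(y)=\alpha\tilde x(y)+(1-\alpha)y.$$

BHH (Section 8.3) differentiate the TASP of a cyclic game with respect to a bonus on one strategy. We need information about the whole range of payoff shifts that the classical players can induce.

**Proposition 1** *Let the game be cyclic with $a>b$, and let $y\in\partial\Delta$ be such that all $\hat b_j$ are positive.*

*(i) If $y=e_j$, then strategy $j$ earns strictly less against $\tilde X(y)$ than the average of the three strategies.*

*(ii) If $y$ is supported on $\{j,j+1\}$, then $j$ and $j+1$ are not both best replies to $\tilde X(y)$.*

**Proof:** In the Appendix. ∎

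By (i), the strategy that the classical players choose loses ground. By (ii), they cannot remain indifferent between two strategies while the third falls behind.

## 5 Convergence of the Time Average

We begin with exact best responses. For an unstable RSP game, put

$$\alpha_2=\min_i\frac{a_i}{a_i+a_{i+1}+b_{i+1}}<\frac12,\qquad \rho(\alpha)=\prod_{i=1}^3\frac{\tilde a_i}{\tilde b_i}.$$

Each factor of $\rho$ is strictly decreasing on $[0,\alpha_2]$, while $\rho(0)>1$ and $\rho(\alpha_2)=0$. So there is a unique $\alpha_1\in(0,\alpha_2)$ with $\rho(\alpha_1)=1$.

**Proposition 2** *Consider the best response model in an RSP game with $a_1a_2a_3>b_1b_2b_3$, and any $\delta\in[0,1)$.*

*(i) If $\alpha_1<\alpha<\alpha_2$, then $\|z_t-x^*\|=O(1/t)$ from every initial condition. The classical players go round the three strategies in runs of bounded length, and $X_t$ does not converge.*

*(ii) If $\alpha<\alpha_1$, $z_1\ne x^*$ and $K$ is large enough, then $z_t$ does not converge.*

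**Proof:** In the Appendix. ∎

**Example 1** *In game $B$,*

$$\rho(\alpha)=\frac{(3-7\alpha)(3-6\alpha)(2-6\alpha)}{(1+2\alpha)^2(1+\alpha)}.$$

*Thus $\alpha_1\approx0.199$ and $\alpha_2=1/3$. In a cyclic game, $\alpha_1=(a-b)/(3a)$ and $\alpha_2=a/(2a+b)$. The share $\alpha=1/3$ therefore works in every unstable cyclic game.*

Nobody needs to have a perfect memory. It is enough that one memory is much longer than the other.

**Corollary 1** *In Proposition 2(i), give the classical players weighted beliefs with a forgetting factor $\delta'<1$ instead. Then every limit point of the time average of play is within $C(1-\delta')/(1-\delta)$ of $x^*$, where $C$ depends only on the game and on $\alpha$.*

**Proof:** In the Appendix. ∎

So even when all forgetting factors tend to one, the limit can be the equilibrium rather than the TASP.

We now turn to the logit model, where we can treat large shares of forgetful players.

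**Definition 2** *Average play is **Nash in the limit** if for every $\varepsilon>0$ there are $\beta_0$ and $\delta_0<1$ such that $\limsup_t\|z_t-x^*\|\le\varepsilon$ for all $\beta>\beta_0$, all $\delta\in(\delta_0,1)$ and all initial conditions.*

**Proposition 3** *Consider the logit model, and fix a cyclic game with $a>b$.*

*(i) If $(a-b)/(3a)<\alpha<1$, then average play is Nash in the limit in this game and in all games in some neighbourhood of it. The neighbourhood depends on $\alpha$.*

*(ii) If $\alpha<(a-b)/(3a)$, there is $c>0$ with the following property. For all large $\beta$ and all $\delta$ close to one, some initial conditions in the cyclic game give $\|z_t-x^*\|\ge c$ for all $t$.*

**Proof:** In the Appendix. ∎

The neighbourhood in (i) matters, because in the cyclic game itself the TASP equals $x^*$. As Section 7 recalls, every neighbourhood contains games in which they differ.

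## 6 Larger and Asymmetric Games

The effect is not confined to three strategies or to one population. With two populations, let $\Delta$ be the product of their simplices, and let $A$ be the block matrix with their payoff matrices off the diagonal and zeros on it. Each population has a share $\alpha$ of forgetful players. Best replies and logit choices are formed population by population, and (3) and (4) are unchanged.

For one or two populations, suppose that $x^*$ is a fully mixed equilibrium. Put $W(x)=\max_{y\in\Delta}(y-x^*)\cdot Ax$ and

$$m=\min_jx_j^*,\qquad w=\min_{x\in\partial\Delta}W(x),\qquad \Gamma=\max_{x\in\Delta}\,(x-x^*)\cdot A(x-x^*).$$

The number $\Gamma\ge0$ measures how far the game is from being negative semidefinite.

**Proposition 4** *In the logit model, average play is Nash in the limit if*

$$\Gamma<\alpha\,(1-\alpha/m)\,w.\tag{6}$$

**Proof:** In the Appendix. ∎

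**Example 2** *Take a zero sum game with a unique equilibrium, which is fully mixed, and any $\alpha<m$. Then $\Gamma=0$. Also $w>0$, because any zero of $W$ is an equilibrium. The indifference equations are nonsingular, so the fully mixed equilibrium persists under small changes in payoffs, and $m$, $w$ and $\Gamma$ vary continuously. Hence (6) holds in a neighbourhood of the game.*

With one population this neighbourhood contains the positive definite games $A+\varepsilon I$ for small $\varepsilon>0$. Their fully mixed equilibria are repellors for the best response dynamics (BHH, Proposition 2). With two populations, instability is the usual case outside rescaled zero sum games (Hofbauer and Hopkins (2005)).

## 7 Implications for Experiments

BHH propose telling the TASP from equilibrium by looking at average play, and Cason, Friedman and Hopkins (2010) carry out such a test in games with four strategies. Our results show that in RSP games such a test also depends on the mix of memories among the subjects. In game $B$ with a quarter of the subjects forgetful, the best response model gives an average that matches equilibrium exactly in the long run. Yet play never approaches equilibrium, as a test for cycles would reveal.

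Comparative statics are affected too. Add a small bonus $\varepsilon$ to the first strategy of an unstable cyclic game. BHH show that its frequency falls in equilibrium and rises in the TASP. By Proposition 3, for any fixed $\alpha\in((a-b)/(3a),1)$ and all small enough $\varepsilon$, the limiting average follows the equilibrium. An arbitrarily small classical minority thus reverses the sign of the local response.

These are statements about the long run. In the logit model, in particular, we have no bound on the number of rounds needed.

## 8 Conclusions

In an unstable RSP game, classical beliefs give a time average that diverges, and weighted beliefs give one that typically misses the equilibrium. A suitable mixture of the two can remove both faults. The classical players keep reacting as long as average payoffs differ, and the forgetful players make that reaction self-correcting, even while cycling themselves.

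Several questions remain. We have not settled the best response model for $\alpha\ge\alpha_2$, or measured the neighbourhood in Proposition 3. We have not treated the sampling noise that arises when only one match is observed each period. Finally, condition (6) does not cover Shapley's original two population game.

## Appendix

### Preliminaries on RSP games

Put $u_j=x_j/x_j^*$ and $\sigma_j=\pi_j-(\pi_1+\pi_2+\pi_3)/3$. Since $D_j(x^*)=0$,

$$\begin{aligned}D_j(x)&=b_jx_j+a_{j+1}x_{j+1}-(a_{j+2}+b_{j+2})x_{j+2}\\&=b_jx_j^*(u_j-u_{j+2})+a_{j+1}x^*_{j+1}(u_{j+1}-u_{j+2}).\end{aligned}\tag{7}$$

Choosing $j$ so that $u_{j+2}$ is largest shows that the $D_j$ vanish together only at $x^*$. Let $R_j$ be the set where $j$ is the unique best reply, and $L_j$ the set where the best replies are exactly $j$ and $j+1$. We use three facts.

**(F1)** If $j$ is a best reply, then $u_{j-1}\ge u_{j+1}$. Otherwise $D_j\le0$ forces $u_j<u_{j-1}<u_{j+1}$, and then $D_{j-1}<0$.

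**(F2)** On $L_1$ we have $x_1>x_1^*$. Indeed (F1) gives $u_1\ge u_3\ge u_2$, and $x\ne x^*$.

**(F3)** If 3 is a best reply and $D_1\le0$, then $x_1\le x_1^*$. Indeed $u_2\ge u_1$ by (F1), and then (7) gives $u_3\ge u_1$.

Now suppose that $a_{j+1}>b_j$ for all $j$, so that $\hat a_{j+1}>\hat b_j$. Along (4), each $D_j$ moves towards its value at a mixture of those $P_i$ for which $i$ is a best reply. This gives two rules.

**(Cross)** If $\hat a_j>0$ and $\hat b_j>0$, a solution in $R_j\cup L_j$ passes through $L_j$ into $R_{j+1}$ in finite time.

**(Stay)** If $\hat a_j>0\ge\hat b_j$, a solution in $R_j$ stays there and converges to $P_j$.

Suppose that all $\hat b_j$ are positive. The following description of the Shapley triangle is essentially that of Gaunersdorfer and Hofbauer (1995). Every solution other than $x\equiv x^*$ eventually visits $R_1,R_2,R_3$ in turn. Let $G_j=(\max_i\pi_i-\pi_j)/\alpha$. During a complete visit to $R_j$, of length $\tau$, the gap $G_{j+1}$ falls from some $h$ to 0 according to $\dot G=-\hat b_j-G$. Meanwhile $G_{j-1}$ rises from 0 to some $h'$ according to $\dot G=\hat a_j-G$. Hence $e^\tau=1+h/\hat b_j$ and $e^{-\tau}=1-h'/\hat a_j$, so that

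$$\hat a_j/h'-\hat b_j/h=1.$$

One lap therefore acts on $1/h$ as an affine map with slope $\prod\hat b_j/\prod\hat a_j<1$. So the peaks of $G_j$ converge to a limit $h_j$, and the times spent in $R_j$ to a limit $T_j$, where

$$e^{T_j}-1=h_{j+1}/\hat b_j,\qquad 1-e^{-T_j}=h_{j-1}/\hat a_j.\tag{8}$$

Dividing these equations, and writing $T=T_1+T_2+T_3$, we get

$$e^{T_j}=\frac{\hat a_jh_{j+1}}{\hat b_jh_{j-1}},\qquad e^T=\prod_j\frac{\hat a_j}{\hat b_j}.\tag{9}$$

Solving the three linear equations for the $1/h_j$ gives

$$h_j=\frac{\prod\hat a_i-\prod\hat b_i}{\nu_j},\qquad \nu_j=\hat b_j\hat b_{j+1}+\hat a_{j+2}\hat b_{j+1}+\hat a_{j+2}\hat a_j.\tag{10}$$

Thus $\tilde X(y)=\sum_jT_jP_j/T$, and $F(y)$ is the segment from $x^*$ to $\tilde X(y)$.

Finally, define the positive increasing functions

$$\varphi_+(\tau)=\frac{\tau}{1-e^{-\tau}}-1,\qquad\varphi_-(\tau)=1-\frac{\tau}{e^\tau-1}.$$

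Integrating $G_j$ over a lap shows that its mean is

$$\bar G_j=\frac{h_j}{T}\big[\varphi_+(T_{j+1})+\varphi_-(T_{j+2})\big].\tag{11}$$

Average payoffs satisfy $\pi_i(\tilde X)-\pi_j(\tilde X)=\alpha(\bar G_j-\bar G_i)$.

### Proofs of Propositions 1 and 2

**Proof of Proposition 1:** By symmetry take $j=1$, so that $y_3=0$. Put $c=a-b$ and $k_i=(1-\alpha)y_i/\alpha$. Then

$$\hat b_1=b+bk_1+ak_2,\quad \hat b_2=b-(a+b)k_1+bk_2,\quad \hat b_3=b+ak_1-(a+b)k_2.$$

These sum to $3b$, and $\hat a_{j+1}=\hat b_j+c$. So (10) becomes

$$\nu_j=(2a+b)\hat b_{j+1}+c\,\hat b_{j+2}+c^2.$$

Hence $\nu_3-\nu_1=3b(2a+b)k_1+3(a^2-b^2)k_2>0$. Also $\hat b_1-\hat b_2=(a+2b)k_1+ck_2>0$. Therefore

$$h_1>h_3,\qquad \hat b_1>\hat b_2.\tag{12}$$

(i) Here $k_2=0$. Write $k=k_1$. Then $\hat b_3>\hat b_1>\hat b_2$ and $\nu_2-\nu_3=3c(a+b)k>0$, so $h_1>h_3>h_2$. Since $\hat a_1/\hat b_1=a/b$, equation (9) gives $e^{T_1}<a/b$ and

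$$e^T=\Big(\frac ab\Big)^3\,\frac{1-k-b(a+b)k^2/a^2}{1-k-a(a+b)k^2/b^2}>\Big(\frac ab\Big)^3,$$

where the denominator equals $\hat b_2\hat b_3/b^2>0$. Thus $T_2+T_3>2T_1$. Moreover,

$$\hat b_3\nu_1-\hat b_2\nu_3=(2a+b)\hat b_2(\hat b_3-\hat b_1)+c(\hat b_3-\hat b_2)(\hat b_3+\hat b_2+c)>0.$$

This says that $h_3/\hat b_2>h_1/\hat b_3$, so $T_2>T_3$ by (8).

Write $\varphi_\pm(\tau)=(\tau\pm\chi(\tau))/2$, where $\chi(\tau)=\tau\coth(\tau/2)-2$ is increasing. Replacing $h_2$ and $h_3$ by the larger $h_1$ in (11), we obtain

$$2\bar G_1-\bar G_2-\bar G_3\ge\frac{h_1}{T}\Big[\frac{T_2+T_3}{2}-T_1+\frac32\big(\chi(T_2)-\chi(T_3)\big)\Big]>0.$$

That is, $\sigma_1(\tilde X)<0$.

(ii) Suppose that 1 and 2 are both best replies to $\tilde X$, so that $\bar G_1=\bar G_2\le\bar G_3$. By (F1), $\tilde X_3\ge\tilde X_2$. As $y_3=0$, this gives $T_3\ge T_2$. If $T_1\le T_2$, then (11) and (12) give $\bar G_3<\bar G_1$, a contradiction.

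So $T_2<T_1$. By (8), this means that $h_1/\hat a_2<h_3/\hat a_1$ and $h_3/\hat b_2<h_2/\hat b_1$. With (12), the first inequality gives $\hat a_1<\hat a_2$, that is, $\hat b_3<\hat b_1$. The second gives $h_3<h_2$. Since $\hat b_2<3b$,

$$\hat a_1\nu_3-\hat a_3\nu_2=(2a+b)\hat b_3(\hat b_1-\hat b_2)+c(\hat b_1-\hat b_3)(a+2b-\hat b_2)>0.$$

Hence $h_3/\hat a_1<h_2/\hat a_3$, and $T_1<T_3$ by (8). Now $T_2<T_1<T_3$ and $h_3<h_2$, so (11) gives $\bar G_3<\bar G_2$. This is again a contradiction. ∎

**Proof of Proposition 2:** Throughout, $\alpha<\alpha_2$, so all $\tilde a_i$ are positive. The constants in $O(1)$ and $O(n_0)$ depend only on the game and on $\alpha$.

*Step 1.* There is $n_0=O(1/(1-\delta))$ such that, after the first $n_0$ periods of any run with $y_t=e_i$, we have $f_t=e_{i+1}$ until the run ends.

Take $i=1$. For any belief $x$,

$$(\pi_1-\pi_3)(x)\ge a_1x_1-(a_2+b_2)(1-x_1).$$

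The right side equals $\tilde a_1>0$ at $x_1=1-\alpha$. After $n$ periods of the run, the forgetful belief puts weight at least $(1-\alpha)(1-\delta^n)$ on strategy 1. So once $\delta^n$ is below a fixed constant, nobody plays 3. The weight on 3 then shrinks by a factor $\delta$ each period. Once it is below a fixed constant, $D_1>0$ by (7), and 2 is the unique best reply. As $\delta^n\le e^{-(1-\delta)n}$, the claim follows.

*Step 2.* Define the scores $U_t=(K+t-1)Az_t$, so that $U_{t+1}=U_t+AX_t$. If $y_t=e_i$, then (7) gives $D_{i-1}(X_t)\ge\tilde a_i>0$, whatever $f_t$ is. So $i-1$ is not a best reply to $z_{t+1}$, and the classical players take the strategies in cyclic order. After the first $n_0$ periods of a run of $i$, the lead of $i$ over $i-1$ rises by exactly $\tilde a_i$ per period, and its lead over $i+1$ falls by exactly $\tilde b_i$. In particular every run ends.

Let the $k$th run use strategy $i$ and have length $n_k$. Let $g_k$ be the lead of $i$ over $i+1$ at its start. This lead is nonnegative in the last period of the run and nonpositive in the next, so

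$$n_k=g_k/\tilde b_i+O(n_0).\tag{13}$$

At the start of each run after the first, the new strategy leads the previous one by $O(1)$. Hence for $k\ge2$,

$$g_{k+1}=\tilde a_in_k+O(n_0),\qquad\text{and so}\qquad g_{k+3}=\rho(\alpha)g_k+O(n_0).\tag{14}$$

*Step 3.* If $\rho<1$, then $\limsup g_k$ and $\limsup n_k$ are $O(n_0)$. All differences between scores are then eventually $O(n_0)$. So $D_j(z_t)=O(1/t)$ for each $j$, and $\|z_t-x^*\|=O(1/t)$ by (7). The share playing strategy 1 is at least $1-\alpha$ during runs of 1 and at most $\alpha<1/2$ otherwise, so $X_t$ does not converge. This proves (i).

Suppose that $\rho>1$. The two initial leads of the first strategy played are nonnegative, and their sum is $K$ times a positive number depending on $z_1$. So $g_2\to\infty$ as $K\to\infty$. For large $K$, (13) and (14) show that $n_k$ lies between two positive multiples of $\rho^{k/3}$ for all $k\ge2$. Each such run then occupies at least a fixed fraction of the time elapsed. If $z_t$ converged, the averages of play over single runs would have the same limit. But these averages approach the three distinct points $(1-\alpha)e_i+\alpha e_{i+1}$ in turn. This proves (ii). ∎

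**Proof of Corollary 1:** Now $z_{t+1}=\delta'z_t+(1-\delta')X_t$. Put $U_t=Az_t/(1-\delta')$, so that $U_{t+1}=\delta'U_t+AX_t$. Step 1 and the cyclic order are unchanged. During a run both leads are nonnegative, so the factor $\delta'$ can only reduce them. Thus (13) and (14) hold with "$\le$" in place of "$=$", uniformly in $\delta'$. As before, score differences are eventually $O(n_0)$, so $\limsup\|z_t-x^*\|=O((1-\delta')n_0)$. The time averages of $X_t$ and $z_t$ have the same limit points, because $X_t-z_t=(z_{t+1}-z_t)/(1-\delta')$. ∎

### Two lemmas on the logit model

These lemmas hold for any game, with one or two populations. They follow the averaging method for fast dynamics that need not converge; see Artstein and Vigodner (1996).

**Lemma 1** *(i) The map $F$ has a closed graph.*

*(ii) Take trajectories of the logit model with $\beta_k\to\infty$ and $\delta_k\to1$, and intervals of periods $J_k$ with $(1-\delta_k)|J_k|\to\infty$. If $\max_{t\in J_k}\|y_t-y\|\to0$, then every limit point of the averages of $X_t$ over $J_k$ lies in $F(y)$.*

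**Proof:** Let $x^k:[0,S_k]\to\Delta$, with $S_k\to\infty$, be paths of one of two kinds. Either they solve (4) for parameters $y^k\to y$, or they interpolate the forgetful beliefs in (ii) linearly, with time step $1-\delta_k$. In both cases they are uniformly Lipschitz, and every locally uniform limit of their time shifts solves (4) for $y$. This is the usual convergence theorem for differential inclusions with a closed graph and convex values (Aubin and Cellina (1984, Section 1.4)). It applies to logit choice because, as $\beta\to\infty$ and $x'\to x$, all limit points of $p(x')$ lie in $BR(x)$.

Fix a linear function $\ell$ and a number $\lambda>\max_{F(y)}\ell$. We claim that the mean of $\ell(x^k)$ over $[0,S_k]$ has upper limit at most $\lambda$. Suppose instead that it is at least $\lambda'>\lambda$ along a subsequence. Let $\tau_k$ minimise $\int_0^\tau(\ell(x^k)-\lambda)$ over $\tau\in[0,S_k]$. The integral from $\tau_k$ to any later time is nonnegative. The integral from $\tau_k$ to $S_k$ is at least $(\lambda'-\lambda)S_k$, so $S_k-\tau_k\to\infty$. A limit of the paths $x^k(\tau_k+\cdot)$ is then a solution for $y$ whose time averages all satisfy $\ell\ge\lambda$. This contradicts the choice of $\lambda$.

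For (i), apply the claim to solutions and horizons whose means are within $1/k$ of $\max_{F(y^k)}\ell$. For (ii), note that the averages of $X_t$ and $x_t$ over $J_k$ differ by $O(1/((1-\delta_k)|J_k|))$. As $\ell$ is arbitrary and $F(y)$ is closed and convex, both parts follow. ∎

**Lemma 2** *Let $W$ be continuous on $\Delta$, let $g$ be continuous on $\partial\Delta\times\Delta$, and let $\varepsilon>0$. Put $\Omega=\{W>\varepsilon\}$. Suppose that for large $\beta$ there are a $C^1$ function $W_\beta$ on $\Omega$ and a map $y^\beta:\Omega\to\partial\Delta$ such that*

$$W_\beta(z)-W(z),\qquad y^\beta(z)-p(z),\qquad \nabla W_\beta(z)\cdot(X-z)-g(y^\beta(z),X)+W(z)$$

*tend to zero as $\beta\to\infty$, uniformly in $z\in\Omega$ and $X\in\Delta$. Then the following hold for all large $\beta$ and all $\delta$ close to one.*

*(a) If $g(y,X)<\varepsilon$ for all $y\in\partial\Delta$ and $X\in F(y)$, then $\limsup W(z_t)\le4\varepsilon$ from every initial condition.*

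*(b) If $g(y,X)>5\varepsilon$ for all such pairs, $W(z_1)\ge3\varepsilon$ and $K$ is large enough, then $W(z_t)\ge2\varepsilon$ for all $t$.*

**Proof:** Cut time into blocks of $n=\lceil(1-\delta)^{-2}\rceil$ periods. If a block starts at $t$ and has average play $\bar X$, then

$$z_{t+n}-z_t=\eta_t(\bar X-z_t),\qquad \eta_t=\frac{n}{K+t+n-1}.$$

For fixed $\beta$ and $\delta$, the variation of $z$ and $y$ within a block tends to zero as $K+t\to\infty$.

Under (a), we claim that $g(y^\beta(z_t),\bar X)<\varepsilon$ whenever $z_t\in\Omega$, provided that $\beta$ is large, $\delta$ is close to one, and $K+t$ is large given $\beta$ and $\delta$. Otherwise compactness and Lemma 1(ii) would give $y\in\partial\Delta$ and $X\in F(y)$ with $g(y,X)\ge\varepsilon$. Under (b), the same argument gives $g(y^\beta(z_t),\bar X)>5\varepsilon$.

Take $\beta$ so large that $|W_\beta-W|<\varepsilon/10$. For large $K+t$, the function $W$ varies by less than $\varepsilon/10$ over a block. Also $\nabla W_\beta$ is uniformly continuous on $\{W\ge3\varepsilon/2\}$. So if $W(z_t)\ge2\varepsilon$, and $\beta$ and then $K+t$ are large,

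$$W_\beta(z_{t+n})-W_\beta(z_t)=\eta_t\big[g(y^\beta(z_t),\bar X)-W(z_t)+r_t\big],\qquad|r_t|\le\varepsilon.$$

Under (a), $W_\beta$ falls by at least $\varepsilon\eta_t$ in every late block that starts with $W\ge3\varepsilon$. The $\eta_t$ have infinite sum over the blocks, so infinitely many blocks start with $W<3\varepsilon$. After a late such block, $W$ cannot reach $4\varepsilon$. Under (b), $W_\beta$ rises in every block that starts with $2\varepsilon\le W\le3\varepsilon$, so $W$ cannot fall below $2\varepsilon$. ∎

### Proofs of Propositions 3 and 4

We first extend Proposition 1 to all long run behaviour of the frozen system, and to nearby games. Subtracting a constant from a column changes neither choice rule, so nearby games may be taken in the form (1).

**Lemma 3** *Fix a cyclic game with $a>b$, and let $(a-b)/(3a)<\alpha<1$. In all RSP games close enough to it, and for each $j$:*

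*(i) $\sigma_j\le0$ on $F(e_j)$;*

*(ii) $F(y)\cap L_j=\emptyset$ whenever $y_{j+2}=0$.*

**Proof:** Take $j=1$ and $y_3=0$. We may assume that $a_{i+1}>b_i$ for all $i$. By (7), $D_1(X)\ge\min(b_1,a_2)$ whenever $X_3=0$. In particular $\hat b_1$ and $\hat a_2$ are positive and bounded away from zero.

(i) Let $y=e_1$. Then $\hat a_1$ and $\hat b_3$ are also positive and bounded away from zero. In the cyclic game,

$$\sigma_1(P_2)=(a-b)/3-\alpha a<0,\tag{15}$$

and $\sigma_1(P_2)$ stays negative in nearby games.

Suppose first that $\hat b_2>0$. Then $F(y)$ is the segment from $x^*$ to $\tilde X$, and we need $\sigma_1(\tilde X)\le0$. If $\hat b_2>0$ in the cyclic game too, this follows from Proposition 1(i) by continuity. Otherwise $\hat b_2$ tends to zero as the game approaches the cyclic one. Then $T\to\infty$ by (9), while $T_1$ and $T_3$ stay bounded by (8). So $\tilde X\to P_2$, and (15) applies.

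Suppose next that $\hat b_2\le0$. By (Cross) and (Stay), a solution that meets $R_1\cup L_1\cup R_2$ converges to $P_2$. Along any other solution, 3 is always a best reply, and therefore $\sigma_1\le D_2/3$. If $\hat a_3\le0$, then $D_2\le0$ at each of $P_1,P_2,P_3$, so $\limsup D_2\le0$. If $\hat a_3>0$, then (Cross) leads from $R_3\cup L_3$ into $R_1$. The solution must then stay in $L_2\cup\{x^*\}$, where $D_2=0$. This proves (i).

(ii) Put $s=(1-\alpha)y_1$. Four cases cover all possibilities.

*Case 1: $s>x_1^*$.* Fix $s'\in(x_1^*,s)$. Every solution eventually has $x_1\ge s'$. By (F3) and compactness, $D_1$ has a positive lower bound on the set where $x_1\ge s'$ and 3 is a best reply. When 3 is not a best reply, nobody plays it, and $\dot D_1\ge\min(b_1,a_2)-D_1$. So $\liminf D_1$ has a positive lower bound common to all solutions. Hence $D_1>0$ on $F(y)$.

*Case 2: $\hat a_1\le0$.* By (7) and $a_1>b_3$, the largest of the values $D_3(P_i)$ is $D_3(P_1)=\alpha\hat a_1$. So $\pi_1\le\pi_3$ on $F(y)$, which therefore misses $L_1$.

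*Case 3: $s\le x_1^*$, $\hat a_1>0$ and $\min(\hat b_2,\hat b_3)\le0$.* A solution in $R_1\cup L_1$ enters $R_2$. If $\hat b_2\le0$, it stays there. Otherwise $\hat a_3>0\ge\hat b_3$, and it moves on to $R_3$ and stays there. So every solution eventually avoids $R_1\cup L_1$. From then on, by (F3), strategy 1 can be a best reply only when $x_1\le x_1^*$. Hence $\dot x_1=s-x_1$ whenever $x_1>x_1^*$, and $\limsup x_1\le x_1^*$. By (F2), $F(y)$ misses $L_1$.

*Case 4: $\hat b_2,\hat b_3>0$.* We need $\tilde X(y)\notin L_1$. Suppose that this fails along a sequence of games tending to the cyclic one, with $y$ converging. If $\hat b_2$ and $\hat b_3$ have positive limits, we contradict Proposition 1(ii) by continuity. Otherwise $T\to\infty$ while $T_1$ stays bounded, so $\tilde X_1-s\to0$. In the limit $\alpha\hat b_2=b(1-s)-(a+b)s\ge0$, so $s\le b/(a+2b)<1/3$. But (F2) gives $\tilde X_1>x_1^*$, and $x_1^*\to1/3$. This is a contradiction. ∎

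**Proof of Proposition 3:** Let $W=\max_j\sigma_j$, which is nonnegative and vanishes only at $x^*$. We smooth $W$ across each $L_j$ in a way adapted to $F$.

(i) Fix a game as in Lemma 3, and $\varepsilon>0$. Parametrise the edge $y_3=0$ by $y(d)=(1,e^d,0)/(1+e^d)$, with $d\in[-\infty,\infty]$. Let

$$\Theta(d)=\{\theta\in\mathbf R:\ \sigma_1+\theta D_1<\varepsilon\ \text{ on }F(y(d))\}.$$

This set is convex, and by Lemma 1(i) the graph of $\Theta$ is open.

Each $\Theta(d)$ is nonempty. Indeed $L_1=\{D_1=0,\ \sigma_1>0\}$. So by Lemma 3(ii), the image of $F(y(d))$ under $(D_1,\sigma_1)$ is a compact convex set that misses $\{0\}\times[\varepsilon,\infty)$. It therefore lies strictly below some nonvertical line through $(0,\varepsilon)$. By Lemma 3(i) and $\sigma_1+D_1=\sigma_2$, we also have $0\in\Theta(-\infty)$ and $1\in\Theta(\infty)$.

A partition of unity gives a continuous selection $\theta(d)\in\Theta(d)$ that equals 0 near $-\infty$ and 1 near $\infty$. As the graph is open, a fixed interval around 0 lies in $\Theta(d)$ for all $d$ near $-\infty$. By changing $\theta$ slightly on a long bounded interval there, we can arrange that

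$$\int_{-\infty}^{\infty}\big(\theta(d)-\mathbf 1_{d>0}\big)\,\mathrm dd=0.$$

Then $\Phi(d)=\int_{-\infty}^d\theta$ is $C^1$ and equals $\max(d,0)$ for large $|d|$. On the part of $\Omega=\{W>\varepsilon\}$ where $\pi_3$ is smallest, put $d=\beta D_1(z)$ and

$$W_\beta(z)=\sigma_1(z)+\Phi(d)/\beta,\qquad y^\beta(z)=y(d).$$

On the edge put $g(y(d),X)=\sigma_1(X)+\theta(d)D_1(X)$. Treat the other two edges in the same way.

The function $g$ is continuous, since both edges at $e_j$ give $g(e_j,X)=\sigma_j(X)$. At points of $\Omega$ where the two lowest payoffs are equal, the highest exceeds them by more than $\varepsilon$. So for large $\beta$ we have $W_\beta=W$ near these points, and $W_\beta$ is $C^1$ on $\Omega$. The worst strategy has logit probability at most $e^{-\beta\varepsilon}$, so $y^\beta-p\to0$. Finally, $W_\beta-W=O(1/\beta)$ and

$$\nabla W_\beta(z)\cdot(X-z)=g(y(d),X)-W(z)-\big(\theta(d)-\mathbf 1_{d>0}\big)d/\beta,$$

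where the last term is $O(1/\beta)$ uniformly. Lemma 2(a) gives $\limsup W(z_t)\le4\varepsilon$. As $\varepsilon$ is arbitrary, (i) follows.

(ii) Now the game is cyclic and $\alpha<(a-b)/(3a)<1/3<\alpha_2$. The argument of Step 1 in the proof of Proposition 2 applies to (4), and shows that $F(e_j)$ is the single point $(1-\alpha)e_j+\alpha e_{j+1}$. There $\sigma_j=(a-b)/3-\alpha a>0$. Choose $\varepsilon>0$ with $5\varepsilon$ below this number.

Let $y_3=0$. Every solution of (4) has $\limsup x_3\le\alpha<1/3$. If 3 is a best reply and $D_1\le0$, then (F1) and (7) give

$$x_3\ge\frac{bx_1+ax_2}{a+b}\ge\frac{x_1+x_2}{2},$$

that is, $x_3\ge1/3$. As in Case 1 of Lemma 3, it follows that $D_1>0$ on $F(y)$.

Redefine $\Theta(d)$ by the inequality $\sigma_1+\theta D_1>5\varepsilon$. It contains all large $\theta$, and again $0\in\Theta(-\infty)$ and $1\in\Theta(\infty)$. So the construction in (i) goes through. Take $z_1=e_1$, for which $W(z_1)>5\varepsilon$. Lemma 2(b) completes the proof. ∎

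**Proof of Proposition 4:** Condition (6) implies $\alpha<m$ and $w>0$. As $x^*$ is fully mixed, $(y-x^*)\cdot Ax^*=0$ for all $y\in\Delta$. So $W$ is positively homogeneous in $x-x^*$, vanishes only at $x^*$, and satisfies

$$W(x)\ge(1-x_j/x_j^*)\,w\quad\text{for every }j.$$

Let $y\in\partial\Delta$, say with $y_j=0$. Write a solution of (4) as $\dot x=X-x$, where $X=\alpha f+(1-\alpha)y$ and $f\in BR(x)$. Then $\limsup x_j\le\alpha$, so $\liminf W(x)\ge(1-\alpha/m)w$.

We use the standard envelope identity for best response dynamics (compare Hofbauer and Sorin (2006)). For fixed $s$, the function $s'\mapsto W(x(s'))-(f(s)-x^*)\cdot Ax(s')$ is nonnegative and vanishes at $s$. So at almost every $s$,

$$\dot W=(f-x^*)\cdot A(X-x)=(f-x^*)\cdot AX-W.$$

It follows that

$$(1-\alpha)(y-x^*)\cdot AX=(X-x^*)\cdot A(X-x^*)-\alpha(W+\dot W).$$

Average over time, noting that $X$ and $x$ have the same limiting averages. With $g(y,X)=(y-x^*)\cdot AX$, we obtain

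$$(1-\alpha)\,g(y,X)\le\Gamma-\alpha(1-\alpha/m)w<0\qquad\text{for all }X\in F(y).$$

Let $W_\beta(z)$ be the sum over the populations of $\beta^{-1}\log\sum_i\exp\beta(Az)_i$, minus $x^*\cdot Az$. Then $W_\beta=W+O(1/\beta)$ and

$$\nabla W_\beta(z)\cdot(X-z)=(p(z)-x^*)\cdot AX-W(z)+O(1/\beta).$$

If $W(z)>\varepsilon$, some strategy earns at least $\varepsilon/2$ less than the best in its population. So $p(z)$ is within $O(e^{-\beta\varepsilon/2})$ of a point $y^\beta(z)\in\partial\Delta$. Lemma 2(a) now applies for every $\varepsilon>0$. ∎
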